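\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High Dimensional Distributed Gradient Descent with a Byzantine Majority: Logarithmic Dependence on the Honest Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small clean dataset allows a distributed learning system to survive a Byzantine majority. Suppose that a fraction $\alpha$ of $m$ workers is honest, each worker has $n$ samples, and the master has $N_A$ clean samples. For gradients with bounded covariance, the known dimension-free errors grow polynomially in $1/\alpha$. We show that this growth is the price of summarizing each worker by one average. When every worker sends $O(\ln(1/\alpha))$ block averages, the mean squared error drops to order $\ln(1/\alpha)(1/N_A+1/n)+d/(\alpha^2mn)$. This needs no further moment assumption, and holds even if the attacker picks its victims after seeing their data. Against such an attacker we prove a matching lower bound for all protocols, over a range that includes the regime where $m$ and $d$ grow proportionally. In particular, the last term cannot be reduced to the oracle rate $d/(\alpha mn)$, even for Gaussian data. The optimal estimator uses exhaustive search. We also give a polynomial time spectral estimator whose dependence on $\alpha$ is $\alpha^{-O(1/\ell)}$ once there are about $d^\ell$ honest workers. Both can serve as aggregators in distributed gradient descent.
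\end{abstract}

\section{Introduction}
In distributed learning, a master machine trains a model from gradients that are computed by many worker machines. Some workers may be Byzantine, which means that an adversary writes their messages. If they form a minority, robust statistics provides accurate aggregators \cite{yin,zhu}. If they form a majority, the master needs another source of information, usually a small clean dataset \cite{cao,zeno}. The aggregation step then becomes \emph{semi-verified mean estimation} \cite{csv}.

Liu, Huang, Zhang, Ke, Min and Zhao \cite{source} designed an aggregator for this setting whose error does not grow with the dimension $d$, provided that there are enough workers. Let the gradient covariance be at most $\sigma^2I$. Up to constants and a remainder that vanishes with $m$, their main theorems bound the mean squared error by
\begin{equation}\label{eq:old}
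\sigma^2\Big(\frac1{\alpha N_A}+\frac1{\alpha n}+\frac{d}{\alpha^2mn}\Big)
\qquad\text{and}\qquad
\sigma^2\Big(\frac1{\alpha N_A}+\frac1{\alpha^2 n}+\frac{d\ln^2m}{\alpha^3mn}\Big).
\end{equation}
The first bound is for randomly chosen victims (additive contamination), and the second is for victims chosen by the attacker (strong contamination). List decoding followed by hypothesis selection is known to make the $N_A$ term logarithmic in $1/\alpha$ \cite{csv,sift}. The $n$ term is the real obstacle. To our knowledge, every earlier dimension-free improvement on $1/(\alpha n)$ assumes higher moments, and \cite{source} gives a minimax lower bound for estimators that see one average per machine.

In this paper, we remove the obstacle under the same covariance assumption. Let $\Lambda=\ln(e/\alpha)$. Each worker splits its data into $O(\Lambda)$ blocks and sends the block averages. If $n,N_A\gtrsim\Lambda$, then in \emph{both} contamination models the mean squared error is at most a constant times
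\begin{equation}\label{eq:new}
\Delta^2:=\sigma^2\min\Big\{\frac d{N_A},\ \frac{\Lambda}{N_A}+\frac{\Lambda}{n}+\frac{d}{\alpha^2mn}\Big\}.
\end{equation}
The reason is that an honest average can be misleading with polynomially small probability, whereas most blocks of an honest worker are misleading in the same direction only with exponentially small probability.

Theorem~\ref{thm:main} proves \eqref{eq:new} with an estimator that takes exponential time. Theorem~\ref{thm:poly} breaks the $1/(\alpha n)$ barrier in polynomial time when there are more workers. Theorem~\ref{thm:lower} shows that all three terms in \eqref{eq:new} are needed, even if the workers upload their raw data. Its main ingredient is an algebraic attack that hides about $\sqrt{\alpha m}$ exact Gaussian explanations among $m$ messages. Theorem~\ref{thm:learn} applies the estimators to distributed gradient descent. Related work is reviewed in the appendix.

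\section{Preliminaries}
\subsection{Problem Statement of Byzantine Robust Distributed Learning}
We use the setting of \cite{source}. The master holds $N_A$ samples and each of $m$ workers holds $n$ samples, all drawn independently from one distribution. For a loss $f$, the goal is to find the minimizer $w^*$ of $F(w)=\E f(w,Z)$ over $w\in\R^d$. In round $t$, the master broadcasts $w_t$, collects messages about the gradients $\nabla f(w_t,Z)$, forms an estimate $g_t$ of $\nabla F(w_t)$, and sets
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\eta g_t .
\end{equation}

\subsection{Problem Statement of Semi-verified Mean Estimation}
One round is an instance of the following problem, with the gradients as samples.

\begin{definition}
(Semi-verified mean estimation) All samples are i.i.d.\ vectors in $\R^d$ with mean $\mu^*$. The workers in an unknown set $H\subseteq[m]$ of known size $h=\alpha m\ge1$ follow the protocol. The messages of the others are chosen by an adversary, who knows the distribution, the algorithm and the samples of all workers, but not those of the master. The master must estimate $\mu^*$.
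\end{definition}

\begin{definition}
(Contamination models) Under \emph{additive contamination}, $H$ is uniformly random and independent of the samples. Under \emph{strong contamination}, the adversary chooses $H$.
\end{definition}

In our protocol, worker $i$ forms $k$ disjoint blocks of $\lfloor n/k\rfloor$ samples and sends their averages $X_{i1},\dots,X_{ik}$. The master receives $Y_{i1},\dots,Y_{ik}$, with $Y_{ij}=X_{ij}$ for $i\in H$. The protocol of \cite{source} is the case $k=1$.

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only universal constants. Throughout, $k_0$ is the smallest odd integer that is at least $\Lambda+4$.

\section{Semi-verified Mean Estimation}\label{sec:alg}
If $d\le\Lambda$, the master returns the average of its clean samples. Otherwise it builds a short list $\mathcal L$ of candidates by step (1a) or step (1b), and picks one by step (2). Ties are broken by fixed rules.

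\medskip
(1a) \emph{Building the list by exhaustive search.} Take $k=k_0$ and $b=\lceil\alpha^2m/8\rceil$. For a unit vector $v$, let $M_i(v)$ be the median of $\ip v{Y_{i1}},\dots,\ip v{Y_{ik}}$. For a set $S$ of $h$ workers and $\nu\in\R^d$, define
\[
r(S,\nu)=\sup_{\|v\|=1}\ \big(\text{the $b$-th largest of the numbers } M_i(v)-\ip v\nu,\ i\in S\big).
\]
This function of $\nu$ is continuous and tends to infinity with $\|\nu\|$, so it has a minimizer $\nu_S$. Scan the sets $S$ in increasing order of $r(S,\nu_S)$. Keep $S$ if it shares at most $2b-2$ workers with each set kept earlier. The list consists of the points $\nu_S$ of the kept sets.

\medskip
(1b) \emph{Building the list by tensor filtering.} We use two subroutines. The first is the standard spectral filter \cite{book}.

\textsc{Filter}$(z_1,\dots,z_N;\lambda)$ starts with weights $\omega_e=1$. While $\|\sum_e\omega_ez_ez_e^T\|>\lambda$, it takes a top unit eigenvector $u$, puts $\tau_e=\ip u{z_e}^2$ and $\tau_{\max}=\max\{\tau_e:\omega_e>0\}$, and multiplies each $\omega_e$ by $1-\tau_e/\tau_{\max}$. The indices with final weight at least $1/2$ \emph{survive}.

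\textsc{Center}$(y_1,\dots,y_N;x)$ runs \textsc{Filter} on the $N^2$ differences $y_a-y_{a'}$ with threshold $2^{12}x^2N^2$. It returns the average of those $y_a$ for which at least $N/2$ pairs $(a,a')$ survive, or $0$ if there are none.

Fix an integer $\ell\ge1$ and take $k=64\ell$. Let $m'=h$ under additive contamination and $m'=m$ under strong contamination. Set
\begin{equation}\label{eq:par}
s^2=\frac{2\sigma^2k}{n},\quad q=(64e)^\ell,\quad
\lambda=\frac{256\,q\,m'^2(2s)^{2\ell}}{\alpha^2},\quad
r^{2\ell}=\frac{2^{21}q\lambda}{\alpha h^2},\quad r_1=1026\,r .
\end{equation}
\begin{enumerate}
\item For each $J\subseteq[k]$ of size $\ell$, run \textsc{Filter} with threshold $\lambda$ on the $m^2$ vectors
\[
T^J_{ii'}=\bigotimes_{j\in J}(Y_{ij}-Y_{i'j})\in\R^{d^\ell}.
\]
Let $G$ be the set of ordered pairs that survive for every $J$, and let $G(i)=\{i':(i,i')\in G\}$.
\item For each $i$, let $c_i$ be the output of \textsc{Center} on $(Y_{i'j})_{i'\in G(i),\,j\in[k]}$ with $x=2r$.
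\item Call $c_i$ \emph{popular} if at least $h/4$ of $c_1,\dots,c_m$ lie within distance $2r_1$ of it. The list is a maximal set of popular points whose pairwise distances exceed $4r_1$.
\end{enumerate}
For two honest workers, the factors of $T^J_{ii'}$ come from independent blocks. This tensor therefore plays the role of an $\ell$-th power, although its second moment is controlled by the covariance alone.

\medskip
(2) \emph{Selecting with the clean data.} Add the average of the first $\lfloor N_A/2\rfloor$ clean samples to $\mathcal L$. Split the other clean samples into $k_0$ equal blocks, discarding any remainder. Let $M_0(v)$ be the median of the inner products of $v$ with the block averages. Let $\mathcal V$ be the set of unit vectors $(\nu-\nu')/\|\nu-\nu'\|$ for distinct $\nu,\nu'\in\mathcal L$. Return
\[
\hat\mu=\arg\min_{\nu\in\mathcal L}\ \max_{v\in\mathcal V}|\ip v\nu-M_0(v)| .
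\]

\section{Theoretical Analysis}
Our only distributional assumption is Assumption 1 of \cite{source}. All proofs are in the appendix.

\begin{assumption}\label{ass:var}
The covariance matrix of one sample is at most $\sigma^2I$ in the semidefinite order.
\end{assumption}

\subsection{Upper Bound}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:var} hold, with $n\ge k_0$ and $N_A\ge2k_0$. Under either contamination model, the estimator with step (1a) satisfies
\[
\E\|\hat\mu-\mu^*\|^2\lesssim\Delta^2=\sigma^2\min\Big\{\frac d{N_A},\ \frac{\Lambda}{N_A}+\frac{\Lambda}{n}+\frac{d}{\alpha^2mn}\Big\}.
\]
\end{theorem}

There is no condition on $m$ or $d$, and the estimator does not need to know $\sigma$. No term is larger than its counterpart in \eqref{eq:old}. For example, under strong contamination with $N_A=n$ and many workers, the root mean squared error falls from $\sigma/(\alpha\sqrt n)$ to $\sigma\sqrt{\Lambda/n}$.

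The next result concerns efficient estimation. We count arithmetic operations and eigenvector computations.

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{ass:var} hold, with $n\ge64\ell$, $N_A\ge2k_0$ and $\alpha m\ge(Cd)^\ell\ln(2d)$. The estimator with step (1b) runs in time polynomial in $m,n,N_A,d$, with an exponent that does not depend on $\ell$, and
\[
\E\|\hat\mu-\mu^*\|^2\lesssim\sigma^2\Big(\frac\Lambda{N_A}+\frac{\ell\,\alpha^{-p/\ell}}{n}\Big),
\]
where $p=3$ under additive contamination and $p=5$ under strong contamination.
\end{theorem}

The power of $1/\alpha$ is smaller than in \eqref{eq:old} from $\ell=4$ on in the additive model, and from $\ell=3$ on in the strong model. Any fixed positive power is reached with polynomially many workers. The choice $\ell=\lceil\Lambda\rceil$ gives the logarithmic rate with quasi-polynomially many workers.

\begin{remark}
Lemma~\ref{lem:select} below leaves room for one more candidate, computed in any way from the workers and the first half of the clean data. By adding the estimate of \cite{source}, the polynomial time method also inherits the guarantees of that estimate, up to constants, for every $m$.
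\end{remark}

\subsection{Minimax Lower Bound}
We now give the master the $n$ raw samples of every worker, forged in the case of Byzantine workers. This covers every communication protocol, because Byzantine workers can follow the protocol on forged data. We also restrict the distribution to $\mathcal N(\mu^*,\sigma^2I)$. Let $R_A$ and $R_S$ be the values of
\[
\inf_{\hat\mu}\ \sup_{\mu^*}\ \sup_{\text{attack}}\ \E\|\hat\mu-\mu^*\|^2
\]
under additive and strong contamination, respectively.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/2$ and
\[
\Phi=\frac\Lambda{N_A}+\frac d{\alpha mn}+\min\Big\{\frac d{\alpha^2mn},\frac{\ln m}{N_A}\Big\}.
\]
For all $d,m,n,N_A$,
\[
R_A\gtrsim\sigma^2\min\Big\{\frac d{N_A},\Phi\Big\},\qquad
R_S\gtrsim\sigma^2\min\Big\{\frac d{N_A},\Phi+\frac\Lambda n\Big\}.
\]
\end{theorem}

Hence, for $\alpha\le1/2$ and under the conditions of Theorem~\ref{thm:main}, the minimax rate under strong contamination is $\Delta^2$, up to universal constants, whenever
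\begin{equation}\label{eq:range}
\frac d{\alpha^2m}\lesssim\Lambda+\frac{n\ln m}{N_A}.
\end{equation}
The same is true under additive contamination if in addition $N_A\lesssim n$. Condition \eqref{eq:range} holds when $m\gtrsim d/(\alpha^2\Lambda)$. It also holds when $m,d\to\infty$ at any fixed ratio, with the other parameters fixed. In this range, heavy tails cost only a constant factor compared with Gaussian data.

\section{Application in Distributed Learning under Byzantine Attack}
We now use the estimator of Theorem~\ref{thm:main} as $g_t$ in \eqref{eq:gd}.

\begin{assumption}\label{ass:learn}
(a) For every $w$, the vector $\nabla f(w,Z)$ has mean $\nabla F(w)$ and covariance at most $\sigma^2I$. (b) $F$ is $\mu$-strongly convex and $L$-smooth.
\end{assumption}

Each round uses samples that have not been used before. The adversary sees the entire past and the current samples of all workers, and may choose a new set $H$ in every round.

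\begin{theorem}\label{thm:learn}
Let Assumption~\ref{ass:learn} hold, let $\eta\le1/L$, and put $\rho=\eta\mu/2$.

(a) If every round has $n\ge k_0$ new samples per worker and $N_A\ge2k_0$ new clean samples, then
\[
\big(\E\|w_T-w^*\|^2\big)^{1/2}\le(1-\rho)^T\|w_0-w^*\|+\frac{C\Delta}\mu .
\]

(b) Suppose that $n,N_A\ge4Tk_0$ are the total sample sizes, and round $t=0,\dots,T-1$ uses a fraction $\pi_t=\frac1{2T}+\frac\rho2(1-\rho)^{T-1-t}$ of each dataset, rounded down. Then the same bound holds with $C\Delta/(\mu\sqrt\rho)$ as its last term.
\end{theorem}

Take $\eta=1/L$ and a fixed condition number. With $m\gtrsim d/(\alpha^2\Lambda)$, the statistical error in both parts is
\[
O\Big(\frac\sigma\mu\sqrt{\ln\frac e\alpha}\Big(\frac1{\sqrt{N_A}}+\frac1{\sqrt n}\Big)\Big).
\]
The same proof applies to the estimator of Theorem~\ref{thm:poly}, with its own rate, if its conditions hold in each round.

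Theorem 4 of \cite{source} assumes sub-exponential gradients and has the polynomial dependence on $1/\alpha$ shown in \eqref{eq:old}. It is stated for samples that are reused in all rounds, without the factor $1/\sqrt\rho$. Its proof applies a bound for fixed $w$ at the iterates. That step is valid with new samples, so part (a) is the direct comparison. We make no claim about reused samples.

\section{Conclusion}
Under bounded covariance alone, logarithmically many messages per worker reduce the cost of a Byzantine majority from a power of $1/\alpha$ to its logarithm. The resulting rate is minimax optimal under strong contamination in the range \eqref{eq:range}. Three questions remain open. Outside \eqref{eq:range}, our bounds on the dimension term differ by a factor of at most $1/\alpha$. Under additive contamination with $N_A\gg n$, we do not know the optimal dependence on $n$. Finally, we do not know how few workers suffice for a polynomial time estimator.

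\appendix
\section{Appendix}
We review earlier work, identify the ideas that we borrow, and then prove the four theorems in order.

\subsection{Related Work}
\subsubsection*{List-decodable and semi-verified mean estimation}
Charikar, Steinhardt and Valiant \cite{csv} introduced the semi-verified model and reduced it to list decoding. With one sample per source, the optimal list decoding error is of order $\alpha^{-1/2}$ under bounded covariance, $\alpha^{-1/j}$ under bounded $j$-th moments, and $\sqrt{\ln(1/\alpha)}$ under sub-Gaussian tails \cite{dks}. The efficient algorithms of \cite{dks,kss,pairs} go below $\alpha^{-1/2}$ by assuming Gaussian data or certifiably bounded higher moments. These results do not apply here, because an average of $n$ samples with bounded covariance may have no higher moments.

For spherical Gaussians under additive contamination, Chen, Compton, Kane and Li \cite{cckl} obtain arbitrarily small error from longer lists and very many samples. Their result explains why the term $\Lambda/n$ is absent from our Gaussian lower bound on $R_A$.

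\subsubsection*{Learning from untrusted batches}
The batch model goes back to Qiao and Valiant \cite{qv}. Batch mean estimation under bounded covariance is studied with an honest majority in \cite{zhu,aliak}. With an honest minority, the closest results concern linear regression. The error in \cite{das} is $\tilde O(1/\sqrt{\alpha n})$, and \cite{batch} lowers the power of $1/\alpha$ under certifiably bounded higher moments. Theorem~\ref{thm:poly} gives a trade-off of the latter kind for mean estimation from second moments only.

\subsection{Comparison with Earlier Techniques}
Step (1a) combines the overlap argument of \cite{scv,dks} with the directional medians of \cite{lm}, taken inside each worker. Lemma~\ref{lem:margin} is a variant of the uniform bound in \cite{lm}. We prove it by the perceptron argument \cite{nov} and sample compression \cite{lw}. Step (2) is a standard minimum distance selection, used as in \cite{csv}.

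In step (1b), filtering pairs and passing to neighborhoods comes from \cite{pairs}. Products of independent averages from one batch appear in \cite{kong}. The duality and Gaussian rounding in Lemma~\ref{lem:center} follow \cite{scv,dl,hlz}. Our addition is to use products of $\ell$ blocks in place of moment certificates.

Planting many indistinguishable explanations is the usual route to lower bounds in this area \cite{dks,clique,source}. We have not seen the construction of Lemma~\ref{lem:plant}, or the resulting bound $d/(\alpha^2mn)$, elsewhere.

\subsection{Proof of Theorem 1}
Put $\xi_{ij}=X_{ij}-\mu^*$ and $s^2=2\sigma^2k/n$. The vectors $\xi_{ij}$, for $i\in[m]$ and $j\in[k]$, are independent and satisfy $\E\xi_{ij}\xi_{ij}^T\preceq s^2I$. For a random variable $W\ge0$ and $\beta\ge3/2$, integration of the tail gives
\begin{equation}\label{eq:tail}
\Prb(W>x)\le(a/x^2)^\beta\ \text{ for all }x>0\quad\Longrightarrow\quad\E W^2\le3a .
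\end{equation}

\begin{lemma}\label{lem:select}
Suppose that $N_A\ge2k_0$, and that the list in step (2) has at most $6/\alpha$ elements and is independent of the second half of the clean data. Then
\[
\E\|\hat\mu-\mu^*\|^2\lesssim\E\min_{\nu\in\mathcal L}\|\nu-\mu^*\|^2+\sigma^2\Lambda/N_A .
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal L$, and assume that it has at least two elements. Let $\nu_*$ be the element closest to $\mu^*$, at distance $\epsilon$. Put $W=\max_{v\in\mathcal V}|M_0(v)-\ip v{\mu^*}|$. The objective in step (2) is at most $\epsilon+W$ at $\nu_*$, and hence at $\hat\mu$. Taking $v$ parallel to $\hat\mu-\nu_*$ gives $\|\hat\mu-\nu_*\|\le2(\epsilon+W)$. Thus $\|\hat\mu-\mu^*\|\le3\epsilon+2W$.

Each clean block average has covariance at most $s_0^2I$, where $s_0^2=4\sigma^2k_0/N_A$. If a median deviates by more than $x$, then so do $\ell_0=(k_0+1)/2\ge3$ blocks. Chebyshev's inequality and a union bound give
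\[
\Prb(W>x)\le(6/\alpha)^2\,2^{k_0}(s_0^2/x^2)^{\ell_0}\le(4e^4s_0^2/x^2)^{\ell_0},
\]
because $\ln(6/\alpha)\le2\ell_0$. Now apply \eqref{eq:tail} and $k_0\le7\Lambda$.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $\xi_1,\dots,\xi_N\in\R^d$ be independent with $\E\xi_j\xi_j^T\preceq s^2I$. For all $x>0$,
\[
\Prb\big(\text{some unit $v$ has }\ip v{\xi_j}>x\text{ for all }j\big)\le\Big(\frac{64s^2(1+d/N)}{x^2}\Big)^{N/2}.
\]
\end{lemma}
\begin{proof}
Let $B^2=Nx^2/8$ and $\pi=8s^2(1+d/N)/x^2$. We may assume $\pi\le1$. Suppose that such a $v$ exists. Start from $u_0=0$. As long as some $j$ has $\|\xi_j\|\le B$ and $\ip{u_i}{\xi_j}\le x\|u_i\|/2$, set $u_{i+1}=u_i+\xi_j$. Then
\[
\|u_{i+1}\|^2\le(\|u_i\|+x/2)^2+B^2,
\]
so $\|u_i\|\le ix/2+B\sqrt i$ by induction. On the other hand, $\|u_i\|\ge\ip v{u_i}\ge ix$. The process therefore stops after at most $4B^2/x^2=N/2$ steps.

We obtain a multiset $D$ of at most $N/2$ indices such that, with $u=\sum_{j\in D}\xi_j$, every $j$ satisfies
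\[
\|\xi_j\|>B\quad\text{or}\quad\ip u{\xi_j}>x\|u\|/2 .
\]
Fix $D$ and condition on the vectors indexed by it. At least $N/2$ indices lie outside $D$. They satisfy the last display independently, each with probability at most $s^2d/B^2+4s^2/x^2\le\pi$. There are $\binom{N+\lfloor N/2\rfloor}{N}\le8^{N/2}$ choices of $D$, so the total probability is at most $(8\pi)^{N/2}$.
\end{proof}

\textbf{Size of the list.} Note that $b-1<\alpha h/8$. If $K=\lceil2/\alpha\rceil$ sets were kept in step (1a), their union would have size at least
\[
Kh-\binom K2(2b-2)\ge K\Big(h-\frac2\alpha\cdot\frac{\alpha h}8\Big)\ge\frac32m .
\]
This is impossible, so at most $2/\alpha$ sets are kept.

\textbf{Accuracy of the list.} Let $R=r(H,\mu^*)$. Either $H$ is kept, or it is rejected because of an earlier kept set. Since $h\ge2b-1$, in both cases some kept set $S$ satisfies
\[
|S\cap H|\ge2b-1,\qquad r(S,\nu_S)\le r(H,\nu_H)\le R .
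\]
Fix a unit vector $v$. At most $b-1$ workers in $H$ have $M_i(v)>\ip v{\mu^*}+R$. Since $M_i(-v)=-M_i(v)$, at most $b-1$ workers in $S$ have $M_i(v)<\ip v{\nu_S}-R$. Some worker in $S\cap H$ has neither property, so $\ip v{\nu_S-\mu^*}\le2R$. As $v$ is arbitrary, $\|\nu_S-\mu^*\|\le2R$.

\textbf{Bound of $R$.} If $R>x$, then there are a unit vector $v$, $b$ workers, and $\ell_0=(k_0+1)/2$ blocks of each of them, such that all these blocks have $\ip v{\xi_{ij}}>x$. We take a union bound over all choices among the $m$ workers, so it does not matter how $H$ was chosen. The number of choices is at most $(em/b)^b2^{k_0b}\le(8e/\alpha^2)^b4^{b\ell_0}$. Lemma~\ref{lem:margin} with $N=b\ell_0\ge3$ gives
\[
\Prb(R>x)\le\Big(2^{10}\Big(\frac{8e}{\alpha^2}\Big)^{2/\ell_0}\frac{s^2(1+d/(b\ell_0))}{x^2}\Big)^{b\ell_0/2}.
\]
We have $\ln(8e/\alpha^2)\le2\Lambda+2\le4\ell_0$. Hence \eqref{eq:tail} yields
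\[
\E R^2\lesssim s^2\Big(1+\frac d{b\ell_0}\Big)\lesssim\sigma^2\Big(\frac\Lambda n+\frac d{\alpha^2mn}\Big).
\]
The candidate added in step (2) has mean squared error at most $3\sigma^2d/N_A$. For $d>\Lambda$, Lemma~\ref{lem:select} now gives
\[
\E\|\hat\mu-\mu^*\|^2\lesssim\frac{\sigma^2\Lambda}{N_A}+\sigma^2\min\Big\{\frac d{N_A},\frac\Lambda n+\frac d{\alpha^2mn}\Big\}\le2\Delta^2 .
\]
For $d\le\Lambda$, the clean average has error at most $\sigma^2d/N_A=\Delta^2$. \qed

\subsection{Proof of Theorem 2}
We first analyze the two subroutines.

\begin{lemma}\label{lem:filter}
\textsc{Filter}$(z_1,\dots,z_N;\lambda)$ stops within $N$ iterations. Its set $E$ of survivors satisfies $\|\sum_{e\in E}z_ez_e^T\|\le2\lambda$. If $\omega^*\in[0,1]^N$ and $\|\sum_e\omega^*_ez_ez_e^T\|\le\lambda^*$, then $\sum_{e\notin E}\omega_e^*\le2N\lambda^*/\lambda$.
\end{lemma}
\begin{proof}
Every iteration sets a positive weight to zero. The second claim follows from the stopping rule. In one iteration, $\sum_e\omega_e$ decreases by more than $\lambda/\tau_{\max}$, while $\sum_e\omega_e^*\omega_e$ decreases by at most $\lambda^*/\tau_{\max}$. At the end, therefore, $\sum_e\omega_e^*(1-\omega_e)\le N\lambda^*/\lambda$. Finally, $1-\omega_e>1/2$ for $e\notin E$.
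\end{proof}

\begin{lemma}\label{lem:center}
Suppose that for every unit $v$, at most $N/16$ of the points $y_1,\dots,y_N$ have $|\ip v{y_a-\mu^*}|>x$. Then \textsc{Center}$(y_1,\dots,y_N;x)$ is within distance $513x$ of $\mu^*$.
\end{lemma}
\begin{proof}
Let $z_e$ range over the $N^2$ differences. For every unit $v$, at most $N^2/8$ of them have $|\ip v{z_e}|>2x$. Let $P\succeq0$ have trace one, and let $g\sim\mathcal N(0,P)$. Then $\Prb(\|g\|>2)\le1/4$. If $z_e^TPz_e>256x^2$, then also $\Prb(|\ip g{z_e}|\le4x)\le1/4$, so $|\ip g{z_e}|>2x\|g\|$ with probability at least $1/2$. Taking expectations shows that at most $N^2/4$ differences have $z_e^TPz_e>256x^2$.

Apply the minimax theorem to $\sum_e\omega_e^*z_e^TPz_e$, where $\omega^*$ ranges over weights in $[0,1]$ of total at least $3N^2/4$. It gives one such $\omega^*$ with $\|\sum_e\omega^*_ez_ez_e^T\|\le256x^2N^2$. By Lemma~\ref{lem:filter}, at least $3N^2/4-N^2/8=5N^2/8$ pairs survive. The set $D$ of indices that are averaged thus satisfies $|D|N+N^2/2\ge5N^2/8$, that is, $|D|\ge N/8$.

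Fix a unit $v$. Each $a\in D$ has at least $N/4$ surviving partners $a'$ with $|\ip v{y_{a'}-\mu^*}|\le x$. Hence
\[
\frac N4\sum_{a\in D}\big(|\ip v{y_a-\mu^*}|-x\big)_+^2\le2^{13}x^2N^2 .
\]
The average of these squares over $D$ is at most $2^{18}x^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\textbf{A good event.} There are at most $q$ sets $K\subseteq[k]$ with $|K|\le\ell$. For each of them, let $\xi_i^K=\bigotimes_{j\in K}\xi_{ij}$, with $\xi_i^\emptyset=1$. Independence of the blocks gives $\E\,\xi_i^K(\xi_i^K)^T\preceq s^{2|K|}I$.

Let the \emph{pool} be $H$ under additive contamination and $[m]$ under strong contamination. It has $m'$ members, contains $H$, and is independent of the samples. Call a member $i$ \emph{regular} if
\[
\|\xi_i^K\|^2\le8q(m'/h)d^\ell s^{2|K|}\quad\text{for all }|K|\le\ell .
\]
By Markov's inequality, the expected number of irregular members is at most $h/8$. By the Chernoff bound, there are more than $h/2$ with probability at most $e^{-h/6}$.

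We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp} in the following form. If $A_i$ are independent positive semidefinite $D\times D$ matrices with $\|A_i\|\le B$ and $\|\sum_i\E A_i\|\le a$, then $\Prb(\|\sum_iA_i\|\ge2a)\le De^{-a/(3B)}$. Apply it to the matrices $\xi_i^K(\xi_i^K)^T\mathbf 1\{i\text{ regular}\}$ of the pool, with $a=m's^{2|K|}$. Let $\Gamma$ be the set of regular workers in $H$. Then
\begin{equation}\label{eq:good}
|\Gamma|\ge h/2,\qquad\Big\|\sum_{i\in\Gamma}\xi_i^K(\xi_i^K)^T\Big\|\le2m's^{2|K|}\quad\text{for all }|K|\le\ell,
\end{equation}
except with probability $e^{-h/6}+qd^\ell\exp(-h/(24qd^\ell))$. This is at most $1/d$ if the constant $C$ in the theorem is large enough. Assume \eqref{eq:good} until the last step.

\textbf{Most honest pairs survive.} For $i,i'\in\Gamma$, the tensor $T^J_{ii'}$ is the sum over $K\subseteq J$ of the terms $\pm\xi_i^K\otimes\xi_{i'}^{J\setminus K}$, with the factors placed in the order of $J$. For a fixed $K$, the outer products of these terms, summed over $\Gamma^2$, form the Kronecker product of two matrices from \eqref{eq:good}, up to a permutation of coordinates. By the Cauchy--Schwarz inequality over the $2^\ell$ sets $K$,
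\[
\Big\|\sum_{i,i'\in\Gamma}T^J_{ii'}(T^J_{ii'})^T\Big\|\le4m'^2(2s)^{2\ell}=\frac{\alpha^2\lambda}{64q}.
\]
By Lemma~\ref{lem:filter}, each filter removes at most $h^2/(32q)$ pairs of $\Gamma^2$. In total, at most $h^2/32\le|\Gamma|^2/8$ such pairs are missing from $G$. Thus at least three quarters of the workers $i\in\Gamma$ have $|G(i)|\ge|\Gamma|/2\ge h/4$.

Call $i'\in[m]$ \emph{weak} if it belongs to $G(i)$ for fewer than $2^{-10}\alpha|\Gamma|$ workers $i\in\Gamma$. On average over $i\in\Gamma$, the set $G(i)$ has at most $2^{-10}h$ weak members. So for at least three quarters of them it has at most $h/256$. Call $i\in\Gamma$ an \emph{anchor} if $|G(i)|\ge h/4$ and $G(i)$ has at most $h/256$ weak members. There are at least $|\Gamma|/2\ge h/4$ anchors. Note that this notion does not depend on a direction.

\textbf{Anchors give accurate centers.} Fix a unit vector $v$. We say that
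\begin{itemize}
\item $i\in\Gamma$ is \emph{deviant} if $|\ip v{\xi_{ij}}|>r$ for at least $\ell$ indices $j$;
\item $(i,i')\in G$ is \emph{long} if $|\ip v{Y_{ij}-Y_{i'j}}|>r$ for at least $\ell$ indices $j$;
\item $i'\in[m]$ is \emph{far} if $|\ip v{Y_{i'j}-\mu^*}|>2r$ for at least $2\ell$ indices $j$.
\end{itemize}
Evaluate the quadratic forms in \eqref{eq:good} and Lemma~\ref{lem:filter} at $v^{\otimes\ell}$, and sum over $J$. This shows that there are at most $2qm's^{2\ell}/r^{2\ell}$ deviant workers and at most $2q\lambda/r^{2\ell}$ long pairs.

If $i\in\Gamma$, $(i,i')\in G$ and $i'$ is far, then $i$ is deviant or $(i,i')$ is long. Since $mm's^{2\ell}\le\lambda$, the number of such pairs is at most $4q\lambda/r^{2\ell}=2^{-19}\alpha h^2$. Every far worker that is not weak accounts for at least $2^{-11}\alpha h$ of them. So there are at most $h/256$ such workers.

For an anchor $i$, it follows that $G(i)$ has at most $h/128\le|G(i)|/32$ far members. Each other member has fewer than $2\ell=k/32$ blocks with $|\ip v{Y_{i'j}-\mu^*}|>2r$. Thus at most a $1/16$ fraction of the input to \textsc{Center} deviates by more than $2r$ in direction $v$. This holds for all $v$, so Lemma~\ref{lem:center} gives $\|c_i-\mu^*\|\le r_1$.

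\textbf{The list.} The center of every anchor is popular. By maximality, the list has a point within $5r_1$ of $\mu^*$. By \eqref{eq:par},
\[
r_1^2\lesssim s^2\Big(\frac{m'^2}{\alpha^3h^2}\Big)^{1/\ell}\lesssim\frac{\sigma^2\ell\,\alpha^{-p/\ell}}n .
\]
Whether or not \eqref{eq:good} holds, the balls of radius $2r_1$ around the listed points are disjoint, and each contains at least $h/4$ centers. The list therefore has at most $4/\alpha$ points.

When \eqref{eq:good} fails, we use the clean candidate added in step (2). It is independent of this event, so this case contributes at most $(1/d)\cdot3\sigma^2d/N_A$ to $\E\min_{\nu\in\mathcal L}\|\nu-\mu^*\|^2$. Lemma~\ref{lem:select} gives the stated bound. Finally, $q$, $d^\ell$ and $k$ are all at most $m$, so Lemma~\ref{lem:filter} gives the running time. \qed

\subsection{Proof of Theorem 3}
By scaling, let $\sigma=1$. The residuals of a Gaussian sample about its average are independent of that average, and their law does not depend on $\mu^*$. Our attacks look only at the averages and translate the samples of Byzantine workers. The residuals are then independent noise, and can be treated as internal randomness of the estimator. So we may assume that worker $i$ holds $X_i\sim\mathcal N(\mu^*,I/n)$ and reports one vector $Y_i$, and that the master holds $X_0\sim\mathcal N(\mu^*,I/N_A)$.

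We have $R_S\ge R_A$. It suffices to treat each term separately, truncated at $d/N_A$. We use the following fact twice.

\begin{lemma}\label{lem:cube}
Let $\mu^*$ be uniform on $\{\pm\epsilon\}^j\times\{0\}^{d-j}$, where $\epsilon^2\le1/(4N_A)$. Every estimator based on $X_0$ and independent noise has Bayes risk at least $j\epsilon^2/2$.
\end{lemma}
\begin{proof}
For $a\le j$, the posterior mean of $\mu^*_a$ is $\epsilon\tanh(N_A\epsilon X_{0,a})$. Its second moment is at most $\epsilon^4N_A^2(\epsilon^2+1/N_A)\le5\epsilon^2/16$. The Bayes risk in this coordinate is $\epsilon^2$ minus that second moment.
\end{proof}

\textbf{The term $\Lambda/N_A$.} Take $j=\min\{d,\lfloor\log_2(1/\alpha)\rfloor\}$ and $\epsilon^2=1/(4N_A)$ in Lemma~\ref{lem:cube}. Since $2^jh\le m$, the attacker can assign disjoint random groups of $h$ Byzantine workers to the other $2^j-1$ vertices of the cube. Each group reports new Gaussian data centered at its vertex, and any remaining workers report $0$. The law of the reports does not depend on $\mu^*$. Hence $R_A\gtrsim\min\{d,\Lambda\}/N_A$.

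\textbf{The term $d/(\alpha mn)$.} Let the Byzantine workers report $0$, and reveal $H$. What remains is Gaussian mean estimation from $N_A+hn$ samples, whose minimax risk is $d/(N_A+hn)\ge\frac12\min\{d/N_A,d/(hn)\}$.

\textbf{The term $\Lambda/n$ under strong contamination.} Take $j=d$ and $d\epsilon^2=\min\{d/(4N_A),c_0\Lambda/n\}$, for a small universal constant $c_0$. Independently for each $i$, the attacker draws $Y_i'\sim\mathcal N(0,I/n)$ from a maximal coupling with $X_i$. The two agree with probability
\[
\pi\ge2\,\Prb\big(\mathcal N(0,1)>\sqrt{c_0\Lambda}/2\big)\ge\min\{31/32,\,64\alpha\}.
\]
To see the last inequality, note that for $c_0\le1$ the middle expression is $\gtrsim e^{-\Lambda/4}$. It therefore exceeds $64\alpha=64e^{1-\Lambda}$ once $\Lambda$ is above a universal constant. For smaller $\Lambda$, it exceeds $31/32$ if $c_0$ is small.

Fewer than $h$ agreements occur with probability at most $1/16$. If $\pi\ge31/32$, this follows from Markov's inequality for the number of disagreements and $h\le m/2$. If $\pi\ge64\alpha$, Chebyshev's inequality bounds the probability by $4/(m\pi)\le1/16$.

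The attacker reports $Y'$ when there are at least $h$ agreements, and changes nothing otherwise. We may project any estimator onto $[-\epsilon,\epsilon]^d$, so that its loss is at most $4d\epsilon^2$. Since $Y'$ is independent of $(\mu^*,X_0)$, Lemma~\ref{lem:cube} gives $R_S\ge d\epsilon^2/2-4d\epsilon^2/16=d\epsilon^2/4$.

\textbf{The term $\min\{d/(\alpha^2mn),\ln m/N_A\}$.} If $\alpha>1/8$, this term is $O(d/(\alpha mn))$. If $h<\alpha^{-2}$, then $\ln m\le3\Lambda$, and it is $O(\Lambda/N_A)$. Both cases are covered above, so assume $\alpha\le1/8$ and $h\ge\alpha^{-2}$. Choose powers of two $B$ and $D$ with $h\le B^2<4h$ and $1/(8\alpha)<D\le1/(4\alpha)$. Then
\begin{equation}\label{eq:BD}
2\le D\le B,\quad B\ge8,\quad DB^2\le m,\quad\ln B\ge\frac{\ln m}3,\quad\frac{D-1}{B^2}\ge\frac1{64\alpha^2m}.
\end{equation}
Let $\mathbb F$ be the field with $B$ elements, and let $U$ be an additive subgroup of size $D$. A \emph{character} is a homomorphism from an additive group to $\{\pm1\}$. There are $B$ characters of $\mathbb F$ and $D$ characters of $U$. Each $c=(c_1,c_2)\in\mathbb F^2$ defines a map $c(u)=c_1u+c_2u^2$ from $U$ to $\mathbb F$, which is additive because $\mathbb F$ has characteristic two. So $\chi\circ c$ is a character of $U$ whenever $\chi$ is a character of $\mathbb F$.

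\begin{lemma}\label{lem:plant}
Let $0<\tau\le(D-1)/(B^2n)$. There are jointly Gaussian vectors $\mu_\chi$ and $Y_{c,\psi}$ in $\R^d$, indexed by the characters $\chi$ of $\mathbb F$, by $c\in\mathbb F^2$ and by the characters $\psi$ of $U$, such that:

(i) the $B$ vectors $\mu_\chi$ are i.i.d.\ $\mathcal N(0,\tau I)$;

(ii) for each $\chi$, conditionally on $\mu_\chi$, the $B^2$ vectors $(Y_{c,\chi\circ c})_{c\in\mathbb F^2}$ are i.i.d.\ $\mathcal N(\mu_\chi,I/n)$.
\end{lemma}
\begin{proof}
We construct one coordinate and take $d$ independent copies. Define a $B^2\times B$ matrix by
\[
W_{c,x}=\frac1{D-1}\sum_{u\in U\setminus\{0\}}\Big(\mathbf 1\{c(u)=x\}-\frac1B\Big),\qquad c\in\mathbb F^2,\ x\in\mathbb F .
\]
Its rows sum to zero. For uniform $c$ and $u\ne0$, the value $c(u)$ is uniform on $\mathbb F$. For distinct nonzero $u,u'$, the map $c\mapsto(c(u),c(u'))$ has determinant $uu'(u'-u)\ne0$, so the two values are independent. A random row of $W$ is thus an average of $D-1$ pairwise independent centered vectors, each with covariance at most $I/B$. It follows that $W^TW\preceq\frac B{D-1}I$, and so
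\[
\Sigma:=\frac1nI-\tau B\,WW^T\succeq0 .
\]
Let $(g_x)_{x\in\mathbb F}$ be i.i.d.\ standard normal, and let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of them. Define
\[
\mu_\chi=\sqrt{\frac\tau B}\sum_{x\in\mathbb F}\chi(x)g_x,\qquad
Y_{c,\psi}=\frac{\sqrt{\tau B}}{D-1}\sum_{u\in U\setminus\{0\}}\psi(u)\,g_{c(u)}+\zeta_c .
\]
Orthogonality of characters gives (i). For (ii), fix $\chi$ and put $\tilde g_x=\chi(x)g_x$. These variables are again i.i.d.\ standard normal, and
\[
Y_{c,\chi\circ c}-\mu_\chi=\sqrt{\tau B}\,(W\tilde g)_c+\zeta_c .
\]
As a vector indexed by $c$, the right side has covariance $\tau B\,WW^T+\Sigma=I/n$. Because the rows of $W$ sum to zero, it is independent of $\mu_\chi=\sqrt{\tau/B}\sum_x\tilde g_x$.
\end{proof}

Let $K=\min\{B,4^d\}\ge4$, fix a set $\Theta$ of $K$ characters of $\mathbb F$, and apply the lemma with
\[
\tau=\min\Big\{\frac{D-1}{B^2n},\ \frac{\ln K}{4dN_A}\Big\}.
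\]
Assign the $DB^2$ labels $(c,\psi)$ to distinct workers uniformly at random. The worker with label $(c,\psi)$ reports $Y_{c,\psi}$, and unlabeled workers report $0$. Independently draw $\chi$ uniformly from $\Theta$ and set $\mu^*=\mu_\chi$. Let $H$ be a uniformly random set of $h$ workers among those with labels $(c,\chi\circ c)$. Let $X_0$ be $\mu^*$ plus independent $\mathcal N(0,I/N_A)$ noise.

This joint law arises from a valid additive attack under the prior $\mathcal N(0,\tau I)$. Indeed, $H$ is uniform and independent of $\mu^*$. By (ii), given $(\mu^*,H)$, the reports of $H$ are i.i.d.\ $\mathcal N(\mu^*,I/n)$. The attacker draws the other reports from their conditional law given $\mu^*$, $H$ and the honest reports, which does not require $X_0$.

Now reveal the labels and all vectors of Lemma~\ref{lem:plant} to the estimator. These are independent of $\chi$, so only $X_0$ carries information about $\chi$. Comparing its law with $\mathcal N(0,I/N_A)$ bounds the mutual information by
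\[
\tfrac12N_A\,\E\|\mu^*\|^2=\tfrac12N_A\tau d\le\tfrac18\ln K .
\]
Let $\hat\chi\in\Theta$ index the candidate closest to $\hat\mu$. By Fano's inequality, $\Prb(\hat\chi\ne\chi)\ge1-\frac18-\frac{\ln2}{\ln K}\ge\frac38$.

For $0<\gamma<1$, a chi-square variable with $d$ degrees of freedom is at most $\gamma d$ with probability at most $(e\gamma)^{d/2}$. Take $\gamma=2^{-14}/e$. By (i), all pairwise squared distances among the $K$ candidates exceed $2\gamma\tau d$, except with probability $16^d(e\gamma)^{d/2}\le1/8$. If this holds and $\hat\chi\ne\chi$, then $\|\hat\mu-\mu^*\|^2\ge\gamma\tau d/2$. Both events occur together with probability at least $1/4$. By \eqref{eq:BD},
\[
R_A\gtrsim\tau d\gtrsim\min\Big\{\frac d{\alpha^2mn},\ \frac{\ln m}{N_A},\ \frac d{N_A}\Big\}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem 4}
The function $\|w\|^2/2-\eta F(w)$ is convex and $(1-\eta\mu)$-smooth. Its gradient $w-\eta\nabla F(w)$ is therefore $(1-\rho)$-Lipschitz, and it fixes $w^*$. Let $\epsilon_t^2=\E\|g_t-\nabla F(w_t)\|^2$. By Minkowski's inequality and induction,
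\begin{equation}\label{eq:rec}
\big(\E\|w_T-w^*\|^2\big)^{1/2}\le(1-\rho)^T\|w_0-w^*\|+\eta\sum_{t=0}^{T-1}(1-\rho)^{T-1-t}\epsilon_t .
\end{equation}
Conditionally on the earlier rounds, $w_t$ is fixed and the samples of round $t$ are i.i.d. Theorem~\ref{thm:main} therefore applies in each round.

In case (a), $\epsilon_t\lesssim\Delta$, so the last term of \eqref{eq:rec} is $\lesssim\eta\Delta/\rho=2\Delta/\mu$.

In case (b), $\sum_t\pi_t\le1$, so there are enough samples. Since $\pi_t\ge1/(2T)$, every machine uses at least $2k_0$ samples in each round, and rounding loses at most a factor of two. Scaling both $n$ and $N_A$ by $\pi_t$ divides $\Delta^2$ by $\pi_t$. Hence
\[
\epsilon_t\lesssim\frac\Delta{\sqrt{\pi_t}}\lesssim\frac{\Delta}{\sqrt\rho}\,(1-\rho)^{-(T-1-t)/2}.
\]
Since $\sum_{j\ge0}(1-\rho)^{j/2}\le2/\rho$, the last term of \eqref{eq:rec} is $\lesssim\eta\Delta\rho^{-3/2}=2\Delta/(\mu\sqrt\rho)$. \qed

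\end{document}
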